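# The Exact Cost of Explicit and Implicit Iterative Methods for Asymptotically Demicontractive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative methods for an asymptotically demicontractive operator $T$ rely on high powers $T^n$, and often on an implicit rule. We determine what the powers cost and what the implicit rule gains. The setting is an infinite-dimensional Hilbert space with known constants $k_n\downarrow1$, $k_n>1$, and $\kappa\in[0,1)$, and a known bound on the norm of a fixed point. We find the smallest residual that a deterministic method can guarantee with $N$ evaluations of $T$, with its exact constant as $N\to\infty$. It is attained by a Mann-type scheme that averages two consecutive powers. For completely continuous operators, and a solver that may return any solution, exact implicit steps of weight at most $\theta<1$ are asymptotically worth a multiplication of $N$ by exactly $1+2\theta/((1-\kappa)(1-\theta))$. When the uniform Lipschitz constant is bounded by a sufficiently large absolute constant, the optimal order is unchanged, also for randomized explicit methods. Finally, for finite systems of Lipschitzian asymptotically demicontractive operators, we give a method of this order that converges strongly without demiclosedness, asymptotic regularity or summability of $k_n-1$.

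**Keywords:** asymptotically demicontractive operator; implicit iterative method; evaluation complexity; common solution; strong convergence

**MSC:** 47H09; 47H10; 47J25; 65Y20

## 1. Introduction

In what follows, $\mathcal H$ is an infinite-dimensional real Hilbert space. Given $T_1,\dots,T_p:\mathcal H\to\mathcal H$, the common solution problem for this operator system (CSOS) asks for a point $x$ with

$$0=x-T_ix,\qquad i=1,\dots,p. \tag{1}$$

We study operators that are $(k_n,\kappa)$-*asymptotically demicontractive*. This means that $k_n\to1$, $\kappa\in[0,1)$, $Fix(T)\ne\emptyset$, and

$$\|T^nx-q\|^2\le k_n^2\|x-q\|^2+\kappa\|x-T^nx\|^2,\qquad x\in\mathcal H,\ q\in Fix(T),\ n\ge1. \tag{2}$$

**Example 1.** An asymptotically nonexpansive operator in the sense of Goebel and Kirk [1] satisfies (2) with $\kappa=0$ if it has a fixed point.

**Example 2.** For a nonempty closed convex set $Q$, an operator $F$ and $\rho>0$, the fixed points of $P_Q(I-\rho F)$ are the solutions of the variational inequality for $F$ on $Q$. Hence (1) includes the search for common solutions of variational inequalities and operator equations.

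Since (2) is useful only for large $n$, the standard schemes use powers of $T$. Schu [2] introduced the iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n .$$

Liu [3] proved its strong convergence for completely continuous, uniformly Lipschitzian, asymptotically demicontractive self-maps of a bounded closed convex set, when $\sum(k_n^2-1)<\infty$. Kohlenbach and Lambov [4] gave effective bounds for asymptotically quasi-nonexpansive operators, also under summability.

Implicit rules have been proposed as a way to speed up fixed point iterations; see the comparison by Aibinu and Kim [5]. For operators satisfying (2), Xu and Lan [6] studied

$$\begin{cases}y_n=\eta_nx_n+(1-\eta_n)x_{n+1},\\ x_{n+1}=(1-\alpha_n-\beta_n-\gamma_n)Sx_n+\beta_nx_n+\gamma_n[\delta_ny_n+(1-\delta_n)T^ny_n],\end{cases} \tag{3}$$

and a multistep version. Here $S$ is a contraction, $T$ is uniformly Lipschitzian and uniformly asymptotically regular, and $I-T$ is demiclosed at zero. In their experiments the implicit schemes were somewhat faster than the explicit ones.

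**Remark 1.** A consistent system containing a contraction is solved by Picard iteration of that contraction. We therefore consider systems without one, a case proposed for further study in [6].

For nonexpansive operators, the best possible speed is known. If there is a fixed point within distance $R$ of the start, Halpern's iteration has residual at most $2R/(N+1)$ after $N$ evaluations [7], and no deterministic method does better [8]. Recent work treats mildly expansive and Lipschitzian operators [9,10] and higher-order information [11]. We know of no corresponding result for (2). This leads to the following question.

**Question 1.** *What is the smallest residual that any method can guarantee for an asymptotically demicontractive operator with $N$ evaluations? Which method attains it, and how much can the implicit rule improve it?*

We answer Question 1 for every known nonincreasing sequence $\{k_n\}$. For fixed $\kappa$, the order of the optimal residual is

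$$R\,\min_{n\ge1}\Big(k_n^2-1+\frac nN\Big)^{1/2}. \tag{4}$$

Theorem 1 gives the exact asymptotic constant for deterministic methods when all $k_n>1$ and no Lipschitz bound is prescribed. For completely continuous operators, it also gives the exact worst-case value of implicit steps. Theorem 2 shows that the order (4) cannot be improved under the hypotheses on $T$ in [6], even with an absolute bound on the uniform Lipschitz constant. This holds for deterministic methods whose implicit weights are bounded away from one, and for randomized explicit methods. Theorem 3 attains (4) for Lipschitzian systems (1), together with strong convergence.

Several of our tools are classical. Relaxation of demicontractive operators goes back to [12]. The lower bounds use the resisting oracle of Nemirovsky and Yudin [13], shift-type hard instances as in [8], randomly hidden coordinates as in [14], a Lipschitz retraction onto the sphere [15], and the Blaschke product estimate for rational approximation with prescribed poles [16]. Theorem 3 adapts the projection methods of [17,18].

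Section 2 fixes the cost model and collects lemmas. Section 3 contains the algorithms and theorems. Section 4 gives explicit rates and an application to variational inequalities, and Section 5 concludes.

## 2. Preliminary

Fix $\kappa\in[0,1)$, $R>0$, $\theta\in[0,1)$ and a nonincreasing sequence $k_n\to1$. Write

$$\nu=1-\kappa,\qquad e_n=k_n^2-1,\qquad a_n=\nu e_n,\qquad \Lambda=1+\frac{2\theta}{\nu(1-\theta)},$$

and $s_+=\max\{s,0\}$. Expanding the squares shows that (2) is equivalent to each of

$$\|\kappa x+\nu T^nx-q\|^2\le(1+a_n)\|x-q\|^2, \tag{5}$$

$$\langle T^nx-x,q-x\rangle\ge\frac\nu2\|T^nx-x\|^2-\frac{e_n}2\|x-q\|^2. \tag{6}$$

**Definition 1.** An operator $T:\mathcal H\to\mathcal H$ is

(i) *uniformly $L$-Lipschitzian* if every $T^n$ is $L$-Lipschitzian;

(ii) *uniformly asymptotically regular* if $T^{n+1}x-T^nx\to0$ uniformly on bounded sets;

(iii) *completely continuous* if it is continuous and maps bounded sets to relatively compact sets.

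The operator $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

We use four classes of operators.

- $\mathcal A$ consists of all operators that satisfy (2) and have a fixed point of norm at most $R$.
- $\mathcal A_c$ consists of the completely continuous members of $\mathcal A$.
- $\mathcal A_L$ consists of the members of $\mathcal A$ that are uniformly $L$-Lipschitzian and uniformly asymptotically regular, with $I-T$ demiclosed at zero. These are the hypotheses of [6].
- $\mathcal A_*=\mathcal A_c\cap\bigcup_L\mathcal A_L$.

**Definition 2.** A *call* specifies a point $u\in\mathcal H$, an integer $n\ge1$, and numbers $\theta_1,\dots,\theta_n\ge0$ with *weight* $\vartheta=\sum_j\theta_j\le\theta$. It costs $n$ and returns $x,Tx,\dots,T^nx$, where $x$ is some solution of

$$x=(1-\vartheta)u+\sum_{j=1}^n\theta_jT^jx. \tag{7}$$

If there is no solution, the call reports this. A *method of budget $N$* chooses calls deterministically from the previous answers, spends at most $N$, and outputs a point $\hat x$. It may use all parameters of the class, and all other computation is free. For a class $\mathcal C$, set

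$$E_\theta(N,\mathcal C)=\inf_{\text{methods}}\ \sup\|\hat x-T\hat x\|,$$

where the supremum is over $T\in\mathcal C$ and all valid answers.

For $\theta=0$, this is the usual model with $N$ evaluations of $T$. For $\theta>0$, the implicit equation is solved exactly at no extra charge.

**Example 3.** Eliminating $x_{n+1}$ from (3) gives an equation (7) for $y_n$. With $s=(1-\eta_n)\gamma_n<1$, its weight is $s(1-\delta_n)/(1-s\delta_n)\le\gamma_n$.

For $t\ge0$ and $M\ge1$, define

$$\Phi(t)=\min_{n:\ a_nt<1}\frac{n}{1-a_nt},\qquad \Psi(t)=\int_0^t\Phi(s)\,ds,\qquad \omega(M)=\min_{n\ge1}\Big(e_n+\frac nM\Big)^{1/2}.$$

Both minima are attained, and $\omega(M)\to0$ as $M\to\infty$. The function $\Phi$ is nondecreasing and at least one. Hence $\Psi$ is a convex increasing bijection of $[0,\infty)$, and $\Psi^{-1}$ is $1$-Lipschitzian. By definition,

$$n/\Phi(t)\ge1-a_nt\qquad\text{for all } n\ge1,\ t\ge0. \tag{8}$$

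**Lemma 1** ([19])**.** *A completely continuous $G:\mathcal H\to\mathcal H$ has a fixed point if the set of solutions of $v=sG(v)$, $0\le s\le1$, is bounded.*

**Lemma 2** ([15])**.** *In an infinite-dimensional normed space, there is a Lipschitzian retraction of the closed unit ball onto the unit sphere.*

The next lemma extends finitely many orbits to a regular operator.

**Lemma 3.** *Let $\|q\|\le R$, and let $Z$ be a finite subset of a closed hyperplane that does not contain $q$. Let $\sigma$ be a self-map of $Z\cup\{q\}$ with $\sigma q=q$ and $\sigma^m\equiv q$ for some $m$. Suppose that*

$$\|\kappa z+\nu\sigma^nz-q\|^2<(1+a_n)\|z-q\|^2,\qquad z\in Z,\ n\ge1. \tag{9}$$

*Then $\sigma$ extends to an operator $T\in\mathcal A_*$.*

**Proof.** No $z\in Z$ lies on a segment $[q,z']$ with $z'\in Z\setminus\{z\}$. Choose $\eta>0$ so small that the closed balls $B(z,\eta)$ are disjoint, and each misses $q$ and all those segments. Define

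$$Tx=q+\sum_{z\in Z}\big(1-\|x-z\|/\eta\big)_+(\sigma z-q).$$

This extension is Lipschitzian and has bounded finite-dimensional range, so it is completely continuous. It maps both $B(z,\eta)$ and $[q,z]$ into $[q,\sigma z]$. Thus $T^nx\in[q,\sigma^nz]$ for $x\in B(z,\eta)$, while $T^nx=q$ outside the balls.

In particular, $T^m\equiv q$. Hence $Fix(T)=\{q\}$, and $T$ is uniformly asymptotically regular and uniformly $L$-Lipschitzian for some $L\ge1$. The estimate $\|x-q\|=\|x-T^mx\|\le mL\|x-Tx\|$ gives demiclosedness.

Finally, consider the inequality $\|\kappa x+\nu y-q\|^2\le(1+a_n)\|x-q\|^2$. It always holds for $y=q$. After decreasing $\eta$, the finitely many inequalities (9) with $n<m$ show that it holds for $x\in B(z,\eta)$ and $y=\sigma^nz$. By convexity it holds for $y\in[q,\sigma^nz]$. This proves (5). □

## 3. Main Results

We first introduce a one-step implicit scheme and show that it is asymptotically optimal. We then treat a fixed Lipschitz constant, and finally the system (1).

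---

**Algorithm 1** Implicit iteration with two consecutive powers

Given $\varepsilon>0$, set $u_0=0$ and $t_0=4R^2/(\nu\varepsilon)^2+\Lambda$. For $j=0,1,\dots$, let $n=n_j$ attain the minimum defining $\Phi(t_j)$, and solve

$$x_j=(1-\theta)u_j+\theta y_j,\qquad y_j=\tfrac12\big(T^nx_j+T^{n+1}x_j\big). \tag{10}$$

If $r_j:=\|T^nx_j-T^{n+1}x_j\|\le\varepsilon$, output $T^nx_j$. Otherwise set

$$u_{j+1}=u_j+\big(\nu+(1+\kappa)\theta\big)(y_j-u_j),\qquad t_{j+1}=t_j-\Lambda(1-a_nt_j). \tag{11}$$

---

**Lemma 4.** *Let $T\in\mathcal A$, $q\in Fix(T)$ and $n\ge1$. Points related by (10) and (11) satisfy*

$$\|u_{j+1}-q\|^2\le\|u_j-q\|^2+\Lambda\Big(a_n\|x_j-q\|^2-\frac{\nu^2}4r_j^2\Big). \tag{12}$$

*If $T\in\mathcal A_c$ and $\Lambda a_n<1$, then (10) has a solution.*

**Proof.** We drop the index $j$. Inequality (5) for $n$ and $n+1$, together with the parallelogram law, gives

$$\|\kappa x+\nu y-q\|^2-\|x-q\|^2\le a_n\|x-q\|^2-\nu^2r^2/4.$$

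Put $d=y-u$ and $\mu=\nu+\kappa\theta$. Then $x=u+\theta d$, $\kappa x+\nu y=u+\mu d$, and the new point is $u+(\mu+\theta)d$. Let $X=2\langle d,u-q\rangle+(\mu+\theta)\|d\|^2$. The left side above equals $(\mu-\theta)X$, and the change in $\|u-q\|^2$ equals $(\mu+\theta)X$. Since $(\mu+\theta)/(\mu-\theta)=\Lambda$, we obtain (12).

For solvability, write $v=x-q$ and

$$G(v)=(1-\theta)(u-q)+\theta\big(\tfrac12(T^nx+T^{n+1}x)-q\big).$$

If $v=sG(v)$ with $0\le s\le1$, then (6) gives

$$\|v\|^2\le\|u-q\|\,\|v\|+\theta(1+e_n/2)\|v\|^2.$$

The condition $\Lambda a_n<1$ implies $2\theta e_n<1-\theta$, so $\theta(1+e_n/2)<1$. Lemma 1 now applies. □

**Lemma 5.** *Suppose that $k_n>1$ for all $n$. Let $T\in\mathcal A_c$, or let $\theta=0$ and $T\in\mathcal A$. Then Algorithm 1 is well defined and outputs a point with residual at most $\varepsilon$. For every integer $M\ge1$, its cost is at most*

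$$\Big(1+\frac1M\Big)\frac1\Lambda\,\Psi\Big(\frac{4R^2}{\nu^2\varepsilon^2}+2\Lambda\Big)+C_M,$$

*where $C_M$ does not depend on $\varepsilon$ or $T$.*

**Proof.** Take $q\in Fix(T)$ with $\|q\|\le R$, and set $V_j=4\|u_j-q\|^2/(\nu\varepsilon)^2$. We show by induction that $V_j\le t_j-\Lambda$. This is clear for $j=0$.

If it holds for $j$, then $t_j\ge\Lambda$. Hence $\Lambda a_n\le a_nt_j<1$, and (10) is solvable. Suppose that $r_j>\varepsilon$. Since $x_j\in[u_j,u_{j+1}]$, inequality (12) yields

$$V_{j+1}\le V_j+\Lambda\big(a_n\max\{V_j,V_{j+1}\}-1\big).$$

If $V_{j+1}>t_j$, this gives $(1-\Lambda a_n)t_j<t_j-\Lambda$, contrary to $a_nt_j<1$. So the maximum is at most $t_j$, and

$$V_{j+1}\le V_j-\Lambda(1-a_nt_j)\le t_{j+1}-\Lambda.$$

Now $t_j-t_{j+1}=\Lambda n_j/\Phi(t_j)\ge1/\Phi(t_0)$, and $t_j\ge\Lambda$ at every executed step. The algorithm therefore stops. Define $t_{j+1}$ by (11) at the last step as well. Since $t_{j+1}+\Lambda\ge t_j$,

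$$\Lambda n_j=\Phi(t_j)(t_j-t_{j+1})\le\Psi(t_j+\Lambda)-\Psi(t_{j+1}+\Lambda).$$

Summing gives $\sum n_j\le\Psi(t_0+\Lambda)/\Lambda$.

The cost is $\sum(n_j+1)$. At most $M^{-1}\sum n_j$ steps have $n_j\ge M$. A step with $n_j<M$ has $t_j<1/a_M$ and lowers $t_j$ by at least $1/\Phi(1/a_M)$. There are at most $C_M=1+\Phi(1/a_M)/a_M$ such steps. □

The next lemma is the matching lower bound.

**Lemma 6.** *Suppose that $k_n>1$ for all $n$. There is a constant $K$, depending only on $k_1$, $\kappa$ and $\theta$, such that for all $N$,*

$$E_\theta(N,\mathcal A_*)\ge\frac{2R}{\nu\sqrt{K+\Psi^{-1}(\Lambda(N+1))}}.$$

**Proof.** Set

$$A=\frac{2}{\nu(1-\theta)\sqrt{a_1}},\qquad h_j=\frac{A\sqrt{a_j}}{j},\qquad K=A^2+\Lambda+1,\qquad S=\Lambda(N+1).$$

The numbers $h_j$ are positive and strictly decreasing. For $0\le s\le S$, let $D(s)=K+\Psi^{-1}(S-s)$. Since $\Phi$ is nondecreasing,

$$D(s_1)-D(s_2)\ge\frac{s_2-s_1}{\Phi(D(s)-K)},\qquad s\le s_1\le s_2\le S. \tag{13}$$

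By scaling, we may assume that $R^2=D(0)$. We must then force a residual of at least $2/\nu$. Fix a method of budget $N$, and append a call with $n=1$ and $\vartheta=0$ at its output. We divide the proof into three steps.

**Step 1: The answers.** Call a vector *fresh* if it is orthogonal to all vectors chosen earlier and to all points $u$ submitted so far. Let $\mathcal G$ be the finite set of numbers $\Lambda k+i\le S$, with $k,i$ nonnegative integers. We choose points $q_s$, $s\in\mathcal G$, in increasing order of $s$. We start from $q_0=0$ and use fresh increments, so that

$$\|q_{s_2}-q_{s_1}\|^2=D(s_1)-D(s_2),\qquad s_1\le s_2.$$

When the method has spent $k$, only the $q_s$ with $s\le\Lambda k$ have been chosen. After the last call, we choose the remaining increments and a fresh unit vector $b$, and put $q=q_S+\sqrt K\,b$. Then $\|q-q_s\|^2=D(s)$, and in particular $\|q\|=R$.

Suppose that a call $(u;\theta_1,\dots,\theta_n)$ is made after cost $k$. Put $s=\Lambda k$ and $s'=s+\Lambda n$, and choose the increments up to $s'$.

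If $\vartheta=0$ and $u$ belongs to an orbit started earlier, return $u$ and the next $n$ points of that orbit. Otherwise, start a new orbit as follows. Choose fresh unit vectors $f$ and $g$, and put

$$v=q_{s'}-q_s,\qquad \mu=\nu+\kappa\vartheta,\qquad \xi=\frac1\mu\sum_{j=1}^n(-1)^j\theta_j,\qquad \chi=\sum_{j=1}^n\theta_jh_j .$$

Since $\mu\ge\vartheta$, we have $|\xi|\le1$. Assign to the index $j\ge0$ the *time* $\tau_j=s'+(j-n)_+$, and define

$$z_0=(1-\vartheta)u+\vartheta q_s+\frac{\vartheta}{\mu+\vartheta}v+\xi f+\chi g,$$

$$z_j=q_s+\frac{v}{\mu+\vartheta}+\frac{q_{\tau_j}-q_{s'}}{\nu}+\frac{(-1)^j-\kappa\xi}{\nu}f+h_jg\qquad(j\ge1,\ \tau_j\le S).$$

Put $z_j=q$ if $\tau_j>S$. The identity $(\mu-\kappa\vartheta)\xi/\nu=\xi$ shows that

$$z_0=(1-\vartheta)u+\sum_{j=1}^n\theta_jz_j.$$

We return $z_0,\dots,z_n$.

These rules use only vectors that have already been chosen. Indeed, an earlier orbit point of time greater than $s$ has a nonzero component along $b$ or along an increment chosen after $u$ was submitted, so it differs from $u$. If $u$ is an earlier orbit point of time at most $s$, its next $n$ points have times at most $s+n\le s'$.

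**Step 2: Consistency and residuals.** Let $Z$ be the set of orbit points of time at most $S$. It is finite and lies in the hyperplane $b^\perp$, which misses $q$.

No point of $Z$ is listed twice. Within one orbit, the points with $j\ge1$ have different $g$-components, and $z_0$ differs from them in its $v$-component. The points with $j\ge1$ have nonzero $f$-components, so they belong to no earlier orbit. Neither does $z_0$: if $\vartheta>0$ then $\chi>0$, and if $\vartheta=0$ this was the condition for starting the orbit. Thus $\sigma z_j=z_{j+1}$ defines a self-map of $Z\cup\{q\}$, and some power of $\sigma$ is identically $q$.

The $g$-component of $z_1-z_0$ is $h_1-\chi\ge(1-\theta)h_1=2/\nu$. For $j\ge1$ and $\tau_{j+1}\le S$, the $f$-component of $z_{j+1}-z_j$ has modulus $2/\nu$. By the appended call, the output therefore satisfies

$$\|\hat x-\sigma\hat x\|\ge2/\nu. \tag{14}$$

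**Step 3: Verification of (9).** Consider $z_i\in Z$ and a later point $z_j$ of the same orbit. If $z_j=q$, then (9) is immediate. Assume from now on that $\tau_j\le S$.

(Case I) Let $i\ge1$. Passing from $z_i-q$ to $\kappa z_i+\nu z_j-q$ changes only three mutually orthogonal components.

- The component $-(q-q_{\tau_i})$ becomes $-(q-q_{\tau_j})$.
- The $g$-component $h_i$ becomes $\kappa h_i+\nu h_j\le h_i$.
- The $f$-component is unchanged if $j-i$ is even. Otherwise its modulus changes from $c/\nu$ to $|c-2\nu|/\nu$, where $c=1-(-1)^i\kappa\xi\ge\nu$.

None of these changes increases the norm. Since $a_{j-i}>0$, inequality (9) follows.

(Case II) Let $i=0$. We have the orthogonal decompositions

$$z_0-q=(1-\vartheta)(u-q_s)-\frac{\mu}{\mu+\vartheta}v-(q-q_{s'})+\xi f+\chi g,$$

$$\kappa z_0+\nu z_j-q=\kappa(1-\vartheta)(u-q_s)-\frac{\vartheta}{\mu+\vartheta}v-(q-q_{\tau_j})+(-1)^jf+(\kappa\chi+\nu h_j)g.$$

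Let $W$ be the squared norm of the second vector minus that of the first. Observe that

$$\frac{\mu^2-\vartheta^2}{(\mu+\vartheta)^2}=\Big(1+\frac{2\vartheta}{\nu(1-\vartheta)}\Big)^{-1}\ge\frac1\Lambda,\qquad (\kappa\chi+\nu h_j)^2-\chi^2\le h_j^2\le A^2a_j.$$

Consequently,

$$W\le1+A^2a_j-\frac{D(s)-D(s')}{\Lambda}-\big(D(s')-D(\tau_j)\big). \tag{15}$$

If $D(s)-D(s')\ge\Lambda$, then $W\le A^2a_j<a_jK\le a_jD(s')$.

If $D(s)-D(s')<\Lambda$, then by (13) and (8), the two subtracted terms in (15) have sum at least

$$\frac{n+(j-n)_+}{\Phi(D(s)-K)}\ge\frac{j}{\Phi(D(s)-K)}\ge1-a_j(D(s)-K).$$

This gives $W\le a_j(D(s)-\Lambda-1)<a_jD(s')$.

In both cases $W<a_j\|z_0-q\|^2$, which is (9).

Lemma 3 now gives $T\in\mathcal A_*$ for which every answer was valid. Together with (14), this proves the lemma. □

We can now state the main theorem.

**Theorem 1.** *Suppose that $k_n>1$ for all $n$. Let $\mathcal A_*\subset\mathcal C\subset\mathcal A_c$, or let $\theta=0$ and $\mathcal A_*\subset\mathcal C\subset\mathcal A$. Then, as $N\to\infty$,*

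$$E_\theta(N,\mathcal C)=(1+o(1))\,\frac{2R}{(1-\kappa)\sqrt{\Psi^{-1}(\Lambda N)}},\qquad \Lambda=1+\frac{2\theta}{(1-\kappa)(1-\theta)}.$$

*Algorithm 1 attains this value asymptotically.*

**Proof.** The lower bound follows from Lemma 6, because $\Psi^{-1}$ is $1$-Lipschitzian and tends to infinity.

For the upper bound, fix an integer $M\ge2$. For large $N$, define $\varepsilon$ by

$$\frac{4R^2}{\nu^2\varepsilon^2}+2\Lambda=\Big(1-\frac1M\Big)\Psi^{-1}(\Lambda N).$$

By Lemma 5 and the convexity of $\Psi$, Algorithm 1 costs at most $(1-M^{-2})N+C_M$. This is at most $N$ for large $N$. Let $N\to\infty$, and then let $M\to\infty$. □

**Corollary 1.** *If $k_n>1$ for all $n$, then $E_\theta(N,\mathcal A_c)/E_0(\lfloor\Lambda N\rfloor,\mathcal A_c)\to1$.*

**Remark 2.** Exact implicit steps are thus worth a factor $\Lambda$ in the budget. For $\kappa=0$ and $\theta=1/2$, this factor is $3$. If the implicit equations are instead solved by inner iterations that evaluate $T$, the whole procedure is a method with $\theta=0$. In the worst case, it cannot asymptotically beat the explicit form of Algorithm 1.

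Taking $\theta=0$ and a constant power gives a simpler scheme, which we use for a nonasymptotic bound.

---

**Algorithm 2** Explicit iteration with a constant power

Given $N$ with $\omega(N)<1$, let $n$ attain the minimum defining $\omega(N)$. Put $m=\lfloor N/(n+1)\rfloor$ and $u_0=0$, and compute

$$u_{j+1}=\kappa u_j+\frac{1-\kappa}{2}\big(T^nu_j+T^{n+1}u_j\big),\qquad 0\le j<m.$$

Output the point $T^nu_j$ for which $\|T^nu_j-T^{n+1}u_j\|$ is smallest.

---

In Lemma 6, the Lipschitz constant depends on $N$ and on the method, and the solver may select an unfavorable solution. The following construction removes both features, at the price of a constant factor.

Write $\mathcal H=\mathcal H_1\oplus\mathcal H_0$, with both summands infinite-dimensional. Let $J_0$ be a retraction in $\mathcal H_0$ given by Lemma 2. Put $J(w)=J_0(4w)$ for $\|w\|\le1/4$, and $J(w)=w/\|w\|$ otherwise. Then $J$ maps $\mathcal H_0$ into its unit sphere and is $\ell$-Lipschitzian. Taking $\mathcal H_0$ separable makes $\ell$ an absolute constant. Set $L_0=2+2\ell$.

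**Lemma 7.** *Let $R=1$, $M\ge1$, $\beta=\omega(M)\le1$ and $\gamma=\exp(-1/(2M))$. Let $Y$ be a $\gamma$-contraction of $\mathcal H_1$ whose fixed point $q$ has norm at most one. Put $r(y)=\beta\min\{\|y-q\|,1/4\}$ and*

$$T(y,w)=\big(Yy,\,-r(Yy)J(w/r(y))\big)\quad(y\ne q),\qquad T(q,w)=(q,0).$$

*Then $T\in\mathcal A_{L_0}$. If $\|y-q\|\ge1/4$ and $\|Yy-q\|\ge1/4$, then*

$$T(y,w)=\big(Yy,\,-\tfrac\beta4J(4w/\beta)\big)\quad\text{and}\quad\|(y,w)-T(y,w)\|\ge\beta/6. \tag{16}$$

**Proof.** Since $J$ fixes the unit sphere, induction gives

$$T^n(y,w)=\big(Y^ny,\ (-1)^nr(Y^ny)J(w/r(y))\big),\qquad y\ne q.$$

Hence, for all $(y,w)$,

$$\|T^n(y,w)-(q,0)\|^2\le(1+\beta^2)\gamma^{2n}\|y-q\|^2. \tag{17}$$

This gives $Fix(T)=\{(q,0)\}$ and uniform asymptotic regularity. It also gives (2), because

$$(1+\beta^2)\gamma^{2n}\le(1+e_n+n/M)\exp(-n/M)\le1+e_n.$$

For $x=(y,w)$, we have $(1-\gamma)\|y-q\|\le\|x-Tx\|$. By (17), also $\|x-(q,0)\|\le\|x-Tx\|+\sqrt2\|y-q\|$. Thus $I-T$ is demiclosed at zero.

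For the Lipschitz bound, take $(y,w)$ and $(y',w')$ with $r=r(y)\ge r'=r(y')>0$. If $\|w'\|\ge r/4$, then $J(w'/r)=J(w'/r')$. Otherwise, $r'\|J(w'/r)-J(w'/r')\|\le\ell(r-r')/4$. In both cases,

$$r'\|J(w/r)-J(w'/r')\|\le\ell\|w-w'\|+\tfrac\ell4\|y-y'\|.$$

The function $r(Y^n\,\cdot)$ is $1$-Lipschitzian, and $r(Y^ny')\le r'$. The second components of $T^n(y,w)$ and $T^n(y',w')$ therefore differ by at most $(1+\ell/4)\|y-y'\|+\ell\|w-w'\|$. The same bound is immediate if $y'=q$. So $T^n$ is $L_0$-Lipschitzian.

Finally, let $r(y)=r(Yy)=\beta/4=:r$. The norm of $w+rJ(w/r)$ is at least $r$ if $\|w\|\ge r/4$, and at least $3r/4$ otherwise. This proves (16). □

**Theorem 2.** *Let $L\ge L_0$, $\omega(N)<1$ and $\lambda=(1+\theta)/(1-\theta)$. The value $k_n=1$ is allowed.*

*(i) We have*

$$\frac{R\,\omega(N)}{6\sqrt\lambda}\le\frac{R\,\omega(\lambda N)}6\le E_\theta(N,\mathcal A_L)\le E_0(N,\mathcal A)\le\frac{4R\,\omega(N)}{1-\kappa}.$$

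*The lower bound holds even if each call returns all solutions of (7), with their iterates.*

*(ii) For every randomized method using at most $N$ evaluations, there is $T\in\mathcal A_L$ such that $\|\hat x-T\hat x\|\ge R\,\omega(N)/6$ with probability at least $1/2$.*

**Proof.** By scaling, let $R=1$. The first and third inequalities in (i) follow from the definitions.

**Step 1: The upper bound.** In Algorithm 2, we have $n<N$, so $m\ge1$ and $m\ge N/(4n)$. Suppose that all $m$ residuals satisfy $\nu^2r_j^2/4>a_n+1/m$. For a fixed point with $\|q\|\le1$, inequality (12) with $\theta=0$ gives inductively $\|u_j-q\|^2<1-j/m$ for $1\le j\le m$. This is impossible for $j=m$. The smallest residual is therefore at most

$$\frac2\nu\Big(e_n+\frac{4n}N\Big)^{1/2}\le\frac{4\omega(N)}\nu.$$

**Step 2: Implicit methods.** Take $M=\lambda N$ in Lemma 7. Let $H^2$ be the Hardy space of power series in $\zeta$ with real square-summable coefficients, and let

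$$\varphi(\zeta)=\frac{\sqrt{1-\gamma^2}}{1-\gamma\zeta}.$$

Then $\|\varphi\|=1$, and $\langle h,\varphi\rangle=\sqrt{1-\gamma^2}\,h(\gamma)$ for $h\in H^2$. For a linear isometry $U:H^2\to\mathcal H_1$, to be chosen during the run, define

$$Yy=U\big(\varphi+\gamma\zeta(U^*y-\varphi)\big).$$

This is a $\gamma$-contraction with fixed point $q=U\varphi$.

Associate with each call the polynomial $d(\zeta)=1-\sum_j\theta_j(\gamma\zeta)^j$, which has no zeros in the closed unit disc. After total cost $k$, let $Q$ be the product of these polynomials, so that $\deg Q\le k$. Put

$$V=\{P/Q:\ P\text{ a real polynomial},\ \deg P<k\}.$$

These finite-dimensional spaces increase during the run, starting from $\{0\}$.

We first estimate the distance from $\varphi$ to $V$. The function $B(\zeta)=\zeta^kQ(1/\zeta)/Q(\zeta)$ is analytic on the closed disc and unimodular on the circle. There, $\overline B\,P/Q=\zeta^{-k}P(\zeta)/Q(1/\zeta)$ contains only negative powers of $\zeta$. Hence the unit vector $B\varphi$ is orthogonal to $V$, and

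$$\operatorname{dist}(\varphi,V)\ge\langle B\varphi,\varphi\rangle=B(\gamma).$$

A call of cost $n$ contributes to $B(\gamma)$ the factor

$$\frac{\gamma^n(1-\vartheta)}{1-\sum_j\theta_j\gamma^{2j}}\ge\gamma^n\Big(1+\frac{\theta}{1-\theta}(1-\gamma^{2n})\Big)^{-1}\ge\gamma^{\lambda n}.$$

The last inequality uses $1-\gamma^{2n}\le2n\log(1/\gamma)$ and $1+t\le\exp t$. Thus, throughout the run,

$$\operatorname{dist}(\varphi,V)\ge\gamma^{\lambda N}=\exp(-1/2). \tag{18}$$

We now construct $U$. Before each call, it is defined only on the current space $V$. In every later extension, the new directions are mapped orthogonally to the previous range and to the $\mathcal H_1$-components of all points submitted so far. If the current call has $\mathcal H_1$-component $u_1$, this guarantees that $\hat u=U^*u_1$ is an already determined element of $V$.

The first component of (7) has a unique solution $y$, given by

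$$U^*y-\varphi=\frac{(1-\vartheta)(\hat u-\varphi)}d,\qquad y-UU^*y=(1-\vartheta)(u_1-U\hat u).$$

For $0\le j\le n$, it follows that

$$U^*Y^jy=\frac{(1-\vartheta)(\gamma\zeta)^j\hat u+\varphi\,[\,d-(1-\vartheta)(\gamma\zeta)^j\,]}{d}.$$

The bracket vanishes at $\zeta=1/\gamma$, so its product with $\varphi$ is a polynomial of degree less than $n$. All these functions therefore lie in the next space $V$, to which we now extend $U$.

By (18), every $Y^jy$ with $0\le j\le n$ has distance more than $1/4$ from $q$. The second components are thus governed by (16), which does not involve $U$. This determines the entire solution set of the call, with all the requested iterates.

When the method outputs $(y,w)$, extend $U$ to $V^\perp$ in the same way, and orthogonally to $y$ as well. Then $U^*y\in V$. By (18), $\|y-q\|\ge\exp(-1/2)$ and $\|Yy-q\|\ge\gamma\exp(-1/2)>1/4$. By (16), the residual is at least $\omega(\lambda N)/6$.

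**Step 3: Randomized methods.** Take $M=N$ in Lemma 7. For $\eta>0$, define $c_1=\sqrt{1-\gamma^2}$ and $c_{j+1}=\gamma(c_j-\eta)_+$. Then $\sum c_j^2\le1$. As $\eta\downarrow0$,

$$\sum_{j>N+1}(c_j-\eta)_+^2\to\gamma^{2N+2}\ge\exp(-2)>\frac1{16}.$$

Fix $\eta$ for which this sum exceeds $1/16$, and an integer $K'\ge2(N+1)/\eta^2$. Take an orthonormal system $\{b_{j,i}:j\ge1,\ 1\le i\le K'\}$ in $\mathcal H_1$. Independently for each $j$, choose $b_j$ uniformly among the $b_{j,i}$. Let $\bar y$ denote the projection of $y$ onto the unit ball, and define

$$Yy=c_1b_1+\gamma\sum_{j\ge1}\big(\langle\bar y,b_j\rangle-\eta\big)_+b_{j+1}.$$

This is a $\gamma$-contraction with fixed point $q=\sum c_jb_j$.

We may assume that the method makes exactly $N$ evaluations, and we count its output as point number $N+1$. Fix its random seed. Consider an auxiliary run in which evaluation number $s$ is answered by the formula in (16), with the sum defining $Y$ restricted to $j<s$.

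In that run, the $s$-th point $(y_s,w_s)$ depends only on $b_1,\dots,b_{s-1}$. At most $\eta^{-2}$ of the numbers $\langle\bar y_s,b_{j,i}\rangle$ exceed $\eta$. By a union bound, with probability at least $1/2$,

$$\langle\bar y_s,b_j\rangle\le\eta\qquad\text{for all } s\le N+1\text{ and } j\ge s.$$

On this event, the restriction of the sum has no effect, and $Yy_s\in\operatorname{span}\{b_1,\dots,b_s\}$. The choice of $\eta$ gives $\|Yy_s-q\|>1/4$ and $\|y_s-q\|\ge\|\bar y_s-q\|>1/4$. So the auxiliary run is the true run, and (16) applies to the output. Averaging over the seed gives one choice of $\{b_j\}$ for which (ii) holds. □

We finish this section with the system (1). Denote its solution set by $\Gamma$.

---

**Algorithm 3** Strongly convergent iteration for CSOS

Set $C_0=\mathcal H$. For $j=0,1,\dots$, compute

$$x_j=P_{C_j}0,\qquad r_j=\max_{1\le i\le p}\|x_j-T_ix_j\|.$$

Stop if $r_j=0$. Otherwise, let $i$ attain the maximum, and let $m=m_j$ be the least positive integer with

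$$e_mR^2\le\frac{\nu r_j^2}{2(1+L)^2}.$$

Let $z_j$ be whichever of $T_i^mx_j$ and $T_i^{m+1}x_j$ is farther from $x_j$, and set

$$C_{j+1}=\Big\{v\in C_j:\ \langle z_j-x_j,v-x_j\rangle\ge\frac\nu4\|z_j-x_j\|^2\Big\}.$$

---

**Theorem 3.** *Let $T_1,\dots,T_p$ be $L$-Lipschitzian and $(k_n,\kappa)$-asymptotically demicontractive, and suppose that $\Gamma$ contains a point of norm at most $R$. Then Algorithm 3 either stops at $P_\Gamma0$ or converges strongly to it. For all $n\ge1$ and $N\ge n+p$, some residual computed within the first $N$ evaluations satisfies*

$$r_j\le\frac{4(1+L)R}{1-\kappa}\Big(e_n+\frac{2(n+p)}N\Big)^{1/2}. \tag{19}$$

**Proof.** If $x$ is a convex combination of two fixed points of $T_i$, averaging (6) over those points shows that $T_i^nx\to x$. By continuity, $T_ix=x$. Thus $\Gamma$ is closed and convex. Put $q=P_\Gamma0$.

Suppose that $q\in C_j$. The projection inequality

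$$\|v-x_j\|^2\le\|v\|^2-\|x_j\|^2,\qquad v\in C_j, \tag{20}$$

gives $\|q-x_j\|\le R$ and $\|x_j\|\le\|q\|$. If $r_j=0$, it follows that $x_j=q$. Otherwise,

$$r_j\le\|x_j-T_i^{m+1}x_j\|+L\|T_i^mx_j-x_j\|\le(1+L)\|z_j-x_j\|.$$

By (6) and the choice of $m$, we get $q\in C_{j+1}$. The algorithm is therefore well defined.

Since $x_{j+1}\in C_{j+1}$, we have $\|x_{j+1}-x_j\|\ge cr_j$, where $c=\nu/(4(1+L))$. By (20), the sequence $\{x_j\}$ is Cauchy and $\sum r_j^2\le R^2/c^2$. Its limit lies in $\Gamma$ and has norm at most $\|q\|$, so it equals $q$.

Suppose that every residual computed within the first $N$ evaluations violates (19). At each such step, $c^2r_j^2>e_nR^2$. Hence $m_j\le n$, and the step costs at most $n+p$ evaluations. At least $\lfloor N/(n+p)\rfloor\ge N/(2(n+p))$ residuals are then computed. Each satisfies $r_j^2>2(n+p)R^2/(c^2N)$, which contradicts the bound on $\sum r_j^2$. □

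For fixed $p$, $\kappa$ and $L\ge L_0$, the best bound in (19) has order $R\,\omega(N)$. This order is optimal, by Theorem 2 with $T_1=\dots=T_p$.

## 4. Applications

We first evaluate Theorem 1 for three kinds of sequences, and then treat variational inequalities. In the examples, $\mathcal C$ is any class allowed in Theorem 1, and $\alpha,c>0$.

**Example 4.** Let $k_n^2-1\sim cn^{-\alpha}$. Substituting $n=st^{1/\alpha}$ reduces the asymptotics of $\Phi$ to minimizing $s/(1-\nu cs^{-\alpha})$ over $s^\alpha>\nu c$. The minimum is at $s^\alpha=(\alpha+1)\nu c$. Hence $\Psi(t)\sim((\alpha+1)\nu c)^{1/\alpha}t^{1+1/\alpha}$, and

$$E_\theta(N,\mathcal C)\sim\frac{2R}{\nu}\big((\alpha+1)\nu c\big)^{\frac1{2\alpha+2}}(\Lambda N)^{-\frac{\alpha}{2\alpha+2}}.$$

Every exponent in $(0,1/2)$ occurs, and nothing special happens at the summability threshold $\alpha=1$. For $k_n^2=1+1/n$ and $\kappa=0$, the least cost of guaranteeing residual $\varepsilon$ is asymptotic to $32R^4/(\Lambda\varepsilon^4)$.

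**Example 5.** If $k_n^2-1=\exp(-cn)$, then $\Phi(t)\sim(\log t)/c$, and

$$E_\theta(N,\mathcal C)\sim\frac{2R}\nu\Big(\frac{\log N}{c\Lambda N}\Big)^{1/2}.$$

If $k_n^2-1\sim c/\log n$, then $\log\Psi(t)\sim\nu ct$, and

$$E_\theta(N,\mathcal C)\sim2R\Big(\frac{c}{\nu\log N}\Big)^{1/2}.$$

In the latter case, no method has a polynomial worst-case rate, and the implicit rule does not even change the leading constant.

**Theorem 4.** *Let $S_1,\dots,S_{p_1}$ be $L$-Lipschitzian, with $L\ge1$, and $(k_n,\kappa)$-asymptotically demicontractive. Let $\sigma>0$. For $1\le l\le p_2$, let $Q_l$ be closed and convex, and let $F_l:\mathcal H\to\mathcal H$ satisfy $\langle F_lx-F_ly,x-y\rangle\ge\sigma\|F_lx-F_ly\|^2$. Suppose that the system*

$$x=S_ix\quad(i\le p_1),\qquad x\in Q_l,\ \ \langle F_lx,y-x\rangle\ge0\quad(y\in Q_l,\ l\le p_2)$$

*has a solution of norm at most $R$. For $0<\rho\le2\sigma$, Algorithm 3 applied to the operators $S_i$ and $P_{Q_l}(I-\rho F_l)$ stops at, or converges strongly to, the solution of minimum norm. It satisfies (19) with $p=p_1+p_2$.*

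**Proof.** Expanding the square shows that $I-\rho F_l$ is nonexpansive. So is $P_{Q_l}(I-\rho F_l)$, which therefore satisfies (2). The result follows from Example 2 and Theorem 3. □

## 5. Conclusions

We have answered Question 1 in infinite-dimensional Hilbert spaces for known nonincreasing constants $k_n$. When all $k_n>1$ and no Lipschitz bound is prescribed, averaging two consecutive powers is asymptotically optimal among deterministic methods, including the constant. For completely continuous operators, exact implicit steps then multiply the effective worst-case budget by precisely $\Lambda$. The optimal order persists for every fixed uniform Lipschitz constant $L\ge L_0$, and for finite Lipschitzian systems it is compatible with strong convergence.

Two problems are left open here.

(i) Find the least admissible $L_0$. Some restriction is necessary, since for $L=1$ the residual $2R/(N+1)$ is attainable [7].

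(ii) Determine the exact leading constant for a fixed $L$, and for randomized methods.

## References

1. Goebel, K.; Kirk, W.A. A fixed point theorem for asymptotically nonexpansive mappings. *Proc. Am. Math. Soc.* **1972**, *35*, 171–174.
2. Schu, J. Iterative construction of fixed points of asymptotically nonexpansive mappings. *J. Math. Anal. Appl.* **1991**, *158*, 407–413.
3. Liu, Q. Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings. *Nonlinear Anal.* **1996**, *26*, 1835–1842.
4. Kohlenbach, U.; Lambov, B. Bounds on iterations of asymptotically quasi-nonexpansive mappings. In *International Conference on Fixed Point Theory and Applications*; Yokohama Publishers: Yokohama, Japan, 2004; pp. 143–172.
5. Aibinu, M.; Kim, J. On the rate of convergence of viscosity implicit iterative algorithms. *Nonlinear Funct. Anal. Appl.* **2020**, *25*, 135–152.
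6. Xu, H.-Y.; Lan, H.-Y. Novel multistep implicit iterative methods for solving common solution problems with asymptotically demicontractive operators and applications. *Mathematics* **2023**, *11*, 3871.
7. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
8. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*; PMLR 162, 2022.
9. Diakonikolas, J. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. *arXiv* **2025**, arXiv:2506.17698.
10. Bravo, M.; Cominetti, R.; Lee, J. Minimax-optimal Halpern iterations for Lipschitz maps. *arXiv* **2026**, arXiv:2601.15996.
11. Jang, U.; Ryu, E.K. Higher-order derivatives do not accelerate the computation of fixed points. *arXiv* **2026**, arXiv:2607.05947.
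12. Hicks, T.L.; Kubicek, J.D. On the Mann iteration process in a Hilbert space. *J. Math. Anal. Appl.* **1977**, *59*, 498–504.
13. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
14. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*, 71–120.
15. Benyamini, Y.; Sternfeld, Y. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Am. Math. Soc.* **1983**, *88*, 439–445.
16. Walsh, J.L. *Interpolation and Approximation by Rational Functions in the Complex Domain*; American Mathematical Society: New York, NY, USA, 1935.
17. Kim, T.-H.; Xu, H.-K. Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. *Nonlinear Anal.* **2006**, *64*, 1140–1152.
18. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
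19. Schaefer, H. Über die Methode der a priori-Schranken. *Math. Ann.* **1955**, *129*, 415–416.
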